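# A Totally Singular Gradient Descent Map for the Population Loss of a ReLU Recurrent Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for randomly initialized gradient descent (GD) often require the GD map to be *non-singular*, meaning that preimages of null sets are null. Crăciun and Ghoshdastidar proved this for fully connected, convolutional and attention networks, for finite data and almost all step-sizes. They conjectured the same for recurrent networks. We show that recurrent networks behave differently once the finite data set is replaced by a distribution.

For a fully trained ReLU recurrent network with three hidden neurons, we construct a distribution on bounded sequences and a ball of parameters on which the GD map of the population loss is *totally singular*: one step sends almost every initialization into a null set. This happens for every small step-size and for all but countably many step-sizes, although at these step-sizes every mini-batch map is non-singular. The sequence length has an exponential tail, and the recurrent matrix can be arbitrarily close to the identity.

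We also prove complementary results for bounded data and smooth losses. No such example exists for fixed-depth networks with the usual activations, or for ReLU recurrent networks where the entrywise absolute value of the recurrent matrix has spectral radius below one. For losses with bounded second derivative, none exists when the length has all exponential moments.

## 1 Introduction

Many results on the training of neural networks are proved in two stages. One first shows that the bad parameters, such as those on the local stable manifold of a saddle point, form a null set. One then shows that a randomly initialized trajectory almost surely misses this set (J. D. Lee et al., 2019). The second stage needs the GD map $G_\eta(\theta)=\theta-\eta\nabla L(\theta)$ to be *non-singular*: the preimage of every null set must be null.

Crăciun and Ghoshdastidar (2025) established this property, for almost all step-sizes $\eta$, for fully connected, convolutional and attention networks with piecewise analytic activations. Their theorem allows any finite number of data points, and they conjectured that it extends to recurrent networks. This suggests that non-singularity depends neither on the architecture nor on the amount of data. For finite data the conjecture is true and follows from known arguments (Remark 4). We ask what survives for the population loss.

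Call a map *totally singular* on $\Omega$ if it sends almost every point of $\Omega$ into one null set. Write $W$ for the recurrent weight matrix and $T$ for the length of an input sequence. Our main result is the following.

**Theorem 1 (GD Map for Recurrent Networks Can Be Totally Singular).**
*Consider a ReLU recurrent network with $d\ge3$ hidden neurons and scalar input and output, with all weights and biases trained. Fix a smooth loss $l$, a label $y$ such that $l(y,\cdot)$ is not constant, and $\varepsilon>0$. There are an open ball $\Omega$ of parameters on which $\|W-I\|<\varepsilon$, a constant $C$, and a distribution on countably many finite sequences with entries in $[-21,21]$, all labelled $y$, with the following properties.*

1. *The length satisfies $\mathbb P(T>t)\le Ce^{-t/C}$.*
2. *On $\Omega$, every sample loss is bounded by $C$ and is $C$-Lipschitz. Off a relatively closed null set it is smooth, with Hessian of norm at most $C$.*
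3. *For every $\eta\in(0,1/C)$, and for all but countably many $\eta>0$, the GD map of the population loss is totally singular on $\Omega$, while the GD map of every finite mini-batch is non-singular on $\Omega$.*

The good and the exceptional step-sizes thus exchange roles. The example lies next to $W=I$, a standard initialization for these networks (Le et al., 2015). It also depends on the corner of ReLU. With a smooth activation, property 2 would make $\nabla L$ Lipschitz and $G_\eta$ non-singular for all $\eta<1/C$.

The second theorem shows that the main ingredients of the example are needed. Let $|W|$ be the entrywise absolute value of $W$, and let $\rho$ denote the spectral radius.

**Theorem 2 (Where Non-Singularity Survives).**
*Let the loss $l$ be smooth and let the data distribution have bounded inputs and labels. The GD map of the population loss is non-singular for all but countably many step-sizes in each of the following cases.*

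- *(a) Fixed-depth networks as defined in Section 2, on the whole parameter space, for any distribution of lengths.*
- *(b) ReLU recurrent networks, on the region $\rho(|W|)<1$, for any distribution of lengths.*
- *(c) ReLU recurrent networks, on the whole parameter space, if $\mathbb E e^{aT}<\infty$ for every $a$ and the second derivative of $l$ in the network output is bounded.*

Since $\rho(|I|)=1$, the threshold in (b) cannot be raised. In (c), finiteness of all exponential moments cannot be weakened to finiteness of some. Part (a) separates recurrence from attention, even when both receive sequences of unbounded length.

### 1.1 Related Works

For $C^2$ losses, Muşat and Boumal (2025) prove non-singularity for almost all step-sizes. Bolte et al. (2026) obtain a finite exceptional set for definable $C^2$ losses. W. Lee et al. (2020) introduced a class of piecewise analytic functions closed under composition, and Huot et al. (2023) used it to analyze GD on recursive programs with a random step-size. These results do not cover infinite averages of non-smooth losses.

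Besides the work of Crăciun and Ghoshdastidar, two papers are closest to ours. Cheridito et al. (2024) treat piecewise polynomial empirical losses, as well as the population loss of shallow ReLU networks with scalar input and an affine target. Bianchi et al. (2022) allow an arbitrary data distribution. They show that *stochastic* GD preserves absolute continuity for almost all step-sizes if each sample loss is $C^2$ near almost every point. Our example satisfies this hypothesis, so their theorem has no analogue for the averaged update.

The construction uses several known ideas. Repeated folding by ReLU layers is due to Telgarsky (2016), and Yarotsky (2017) built curvature from sums of damped folds. In one dimension, $\theta-\eta L'(\theta)$ is a projection of the graph of $L'$. Total singularity is therefore related to the projection theorem of Besicovitch (1939) and to singular occupation measures (Buczolich, 2008). Our contribution is to produce this behavior with one fixed network, on an open set of all its weights, using only the data.

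Theorem 2 rests on a quantitative form of the calculus of Hartman (1959). The condition $\rho(|W|)<1$ is known as a well-posedness condition for implicit networks (El Ghaoui et al., 2021).

### 1.2 Organization of the Paper

Section 2 fixes the setting. Section 3 proves Theorem 2, and Section 4 constructs the example of Theorem 1. Section 5 gives consequences for noisy and finite data and lists limitations. The longer proofs are in Appendix A.

## 2 Setting

**Notation and Conventions.** The parameter is $\theta\in\mathbb R^n$. We write $|E|$ for Lebesgue measure, $\|\cdot\|$ for the Euclidean or operator norm, and $B(\theta,r)$ for a closed ball. Smooth means $C^\infty$. Constants $C$ may change from line to line.

**Supervised Learning.** A data point consists of a finite sequence $x=(x_1,\dots,x_T)$ and a label $y$. Its *sample loss* is $\ell(\theta)=l(y,f_\theta(x))$, and the *population loss* is $L=\mathbb E\,\ell$. Inputs and labels are *bounded* if all $x_t$ and $y$ lie in a fixed bounded set. This places no restriction on $T$.

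**Recurrent Networks.** A ReLU recurrent network has parameters $\theta=(W,U,b,V,v)$ and computes
$$h_0=0,\qquad h_t=\operatorname{ReLU}(Wh_{t-1}+Ux_t+b),\qquad f_\theta(x)=Vh_T+v .$$

**Fixed-Depth Networks.** These consist of a fixed number of token-wise fully connected layers, convolutions of fixed kernel size, and softmax attention layers. The output is the last token or the mean of the tokens. Each activation is continuous and has finitely many pieces, each $C^2$ up to its end points. Examples are ReLU, leaky ReLU, ELU, GELU, sigmoid and tanh.

**Gradient Descent.** A GD map is any map that agrees almost everywhere (a.e.) with $\theta-\eta\nabla L(\theta)$. Neither non-singularity nor total singularity depends on this choice. For a mini-batch, $L$ is replaced by an average of finitely many sample losses.

## 3 Regularity of the Population Loss

A population loss need not be smooth on any open set, so we use a weaker criterion. We begin with a counting principle.

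> $(\ast)$ If each point of $\mathbb R^n$ lies in at most $n$ of the measurable sets $E_\eta$, $\eta>0$, then all but countably many $E_\eta$ are null.

Indeed, $\sum_\eta|E_\eta\cap B|\le n|B|$ for every ball $B$.

**Lemma 3 (A criterion for non-singularity).** *Suppose $\nabla L$ exists on a set $E$ of full measure in an open set $\Omega$, and $\nabla L|_E$ has a derivative $H(\theta)$ at every $\theta\in E$. Then $G_\eta$ is non-singular on $\Omega$ whenever $\det(I-\eta H)\ne0$ a.e. This holds for all but countably many $\eta$.*

*Proof.* If $I-\eta H(\theta)$ is invertible, there is an integer $j$ such that $\|G_\eta(\theta')-G_\eta(\theta)\|\ge\|\theta'-\theta\|/j$ for all $\theta'\in E\cap B(\theta,1/j)$. Hence almost all of $\Omega$ is covered by countably many sets on which $G_\eta$ has a Lipschitz inverse. Lipschitz maps between subsets of $\mathbb R^n$ preserve null sets. The last claim follows from $(\ast)$. ∎

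**Remark 4 (Finite data).** Let $g$ be analytic on an open set of full measure, and let $\sigma:\mathbb R\to\mathbb R$ be analytic off a closed discrete set of breakpoints. On each component of the open set, either $g$ is constant or the preimage of the breakpoints is relatively closed and null. So $\sigma\circ g$ is again analytic on an open set of full measure. This is essentially the closure property of W. Lee et al. (2020), and it is unaffected by weight sharing. With Lemma 3, it proves the conjecture on recurrent networks for finite data and analytic losses.

For infinite averages we need a class that is stable under averaging. A function is *DC* if it is a difference of two convex functions.

**Proposition 5 (Population losses are locally DC).** *In each case of Theorem 2, $L$ is finite and locally DC on the stated region. The same holds everywhere for ReLU recurrent networks with a smooth loss and bounded inputs, labels and lengths.*

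*Proof sketch.* We measure a function by the size of its two convex parts. ReLU does not increase this size, and multiplication by a weight $w$ scales it by little more than $|w|$. A recurrence is therefore controlled by the powers of $|W|$. Attention uses only averages and smooth operations, so its bound does not depend on $T$. The full proof is in Appendix A.1. ∎

By Alexandrov's theorem, the gradient of a finite convex function is differentiable a.e. relative to its domain (Rockafellar and Wets, 1998, Theorem 13.51). Theorem 2 therefore follows from Proposition 5 and Lemma 3.

## 4 Gradient Descent Map Can Be Totally Singular

We will build a loss whose gradient looks linear at infinitely many scales, with a different slope at each. Among these slopes, a typical step-size finds one that flattens a small ball.

**Definition 6 (Tangents).** A matrix $M$ is a *tangent* of a measurable map $G$ at $\theta$ if for every $\varepsilon>0$ there are arbitrarily small $r$ such that
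$$\|G(\theta')-G(\theta)-M(\theta'-\theta)\|\le\varepsilon r$$
for all $\theta'\in B(\theta,r)$ outside a set of measure $\varepsilon|B(\theta,r)|$. The tangents at a point form a closed set.

**Lemma 7 (Degenerate tangents give total singularity).** *If $G$ has a non-invertible tangent at almost every point of a bounded open set $\Omega$, then it is totally singular on $\Omega$.*

*Proof.* Fix $i\ge1$. Call a ball $B\subset\Omega$ good if $G$ maps all but a fraction $2^{-i}$ of it into a Borel set of measure at most $2^{-i}|B|$. If $M$ is not invertible, the $\varepsilon r$-neighborhood of $MB(0,r)$ has measure $O(\varepsilon r^n)$. So almost every point is the center of arbitrarily small good balls.

By Vitali's covering theorem, disjoint good balls cover almost all of $\Omega$. This gives a set $Z_i$ with $|Z_i|\le2^{-i}|\Omega|$ and $|\{G\notin Z_i\}|\le2^{-i}|\Omega|$. By the Borel–Cantelli lemma, $\limsup_i Z_i$ is null and contains $G(\theta)$ for a.e. $\theta$. ∎

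**The network.** Fix $0<\delta<\min(10^{-3},\varepsilon/3)$. Define $\theta^*$ by
$$W^*=I+\delta\begin{pmatrix}1&-1&2\\1&0&0\\1&0&0\end{pmatrix},\qquad U^*=\begin{pmatrix}1\\-1\\-1\end{pmatrix},\qquad b^*=\begin{pmatrix}-10\\-10\\-20\end{pmatrix}.$$
Then $\|W^*-I\|<\varepsilon$. If $d>3$, each further neuron gets self-weight $1$, bias $-1$ and all other weights zero. Near $\theta^*$ these neurons stay inactive in everything that follows.

Put $\xi(s)=-20+\delta(2+s)$. We store a number $u\in[-1,1]$ in the hidden state
$$h_\theta(u)=-\frac{U_3\,\xi(u)+b_3}{W_{31}}\,e_1,\qquad\text{so that}\quad h_{\theta^*}(u)=(2+u)e_1 .$$
Let $J(\theta,u)=l(y,Vh_\theta(u)+v)$. As $l(y,\cdot)$ is not constant, we can choose $V^*=\pm e_1^\top$ and $v^*$ with $\partial_uJ(\theta^*,0)>0$.

Set $a_N=\delta^2(1+\delta)^N$. Choose $N_1,N_2$ with $a_{N_1}\in(1.49,1.51)$ and $a_{N_2}\in(0.59,0.61)$. Consider the input word
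$$\mathsf w(s,\zeta,N)=\big(\xi(s),\ 12+10\delta-\delta^2\zeta,\ \underbrace{10-2\delta,\dots,10-2\delta}_{N}\big).$$
Writing concatenation as a product, define
$$\mathsf F(s)=\mathsf w(s,\tfrac12,N_1),\qquad \mathsf D^\pm=\mathsf w(\mp2,2,N_2),\qquad \mathsf P^\pm(s)=\mathsf w(s,0,0)\,\mathsf D^\pm .$$
Here $|s|\le\frac1{20}$ for $\mathsf F$, and $|s|\le2$ for $\mathsf P^\pm$.

**Lemma 8 (Folding, probing and damping).** *There is a closed ball $\Omega_0$ around $\theta^*$ on which these words take $h_\theta(u)$, $|u|\le1$, to $h_\theta(u')$, $|u'|\le1$, where*
$$\begin{aligned}
\mathsf F(s):&\quad u'=A|u-s|+Bu+B's+B'', && A\pm B\in[1.45,1.55],\\
\mathsf P^\pm(s):&\quad u'=A_\pm|u-s|+B_\pm u+B'_\pm s+B''_\pm, && \pm A_\pm>0,\\
\mathsf D^+:&\quad u'=u_*+\gamma(u-u_*), && \gamma\in[0.59,0.61].
\end{aligned}$$
*All coefficients are smooth functions of $\theta$ alone, and $\lambda(\theta):=\partial_uJ(\theta,u_*(\theta))>0$.*

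*Proof.* First let $\theta=\theta^*$. The first two letters of $\mathsf w(s,\zeta,N)$ produce the states
$$\big(0,\ 10+\delta(u-s),\ \delta\operatorname{ReLU}(u-s)\big),\qquad \big(2+\delta^2(|u-s|-\zeta),\ 0,\ 0\big).$$
Each later letter sends $(2+z)e_1$ to $(2+(1+\delta)z)e_1$. Hence $u'=a_N(|u-s|-\zeta)$, and $|u'|\le0.84$ for the words above. In particular, $\mathsf D^\pm$ acts as $u\mapsto\pm a_{N_2}u$.

Every pre-activation has absolute value at least $1$, except that of neuron 3 at the first letter of each word $\mathsf w$. By compactness, the former keep their signs near $\theta^*$, uniformly in $u$ and $s$. The exceptional one equals $-U_3\delta(u-s)$ for every $\theta$, by the definition of $h_\theta$.

So near $\theta^*$ the final state is a multiple of $e_1$, and $u'$ is affine in $(|u-s|,u,s)$ with coefficients rational in $\theta$. In $\mathsf D^\pm$ the sign of $u-s$ is fixed, so these words act affinely. The inequalities follow by continuity, using $u_*(\theta^*)=0$. ∎

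Let $M\ge1$ bound the $\theta$-gradient, at fixed $u$ and $s$, of the formula for $\mathsf F(s)$ on $\Omega_0$. Let $\mathsf S$ be the letter $12$ followed by $N_0\ge20M$ letters $10-2\delta$. Near $\theta^*$, this word takes the zero state to $h_\theta(u_0(\theta))$, where $u_0$ is smooth and
$$u_0(\theta^*)=0,\qquad \partial_{b_1}u_0(\theta^*)=\sum_{j=0}^{N_0}(1+\delta)^j>20M .$$
We now fix an open ball $\Omega\subset\Omega_0$ around $\theta^*$. We take it so small that on its closure these statements about $\mathsf S$ apply, $|u_0|\le1$, $\|\nabla u_0\|\ge20M$ and $\|W-I\|<\varepsilon$.

**The samples.** Given $s_1,s_2,\ldots\in[-\frac1{20},\frac1{20}]$, let $u_t(\theta)$ be the number stored after $\mathsf S\,\mathsf F(s_1)\cdots\mathsf F(s_t)$. Call $\theta$ *$t$-regular* if $u_{j-1}(\theta)\ne s_j$ for $1\le j\le t$, and *regular* if this holds for all $t$. The input sequences will be
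$$x(t,\sigma,\pm)=\mathsf S\,\mathsf F(s_1)\cdots\mathsf F(s_t)\,\mathsf P^\pm(\sigma)\,(\mathsf D^+)^t,\qquad t\ge1,\quad|\sigma|\le2 .$$
Such a sequence has length at most $Ct$. Its loss is $\ell^{(1)}$ where $u_t\ge\sigma$ and $\ell^{(-1)}$ where $u_t\le\sigma$, with $\ell^{(i)}=J(\theta,z_i)$ and
$$z_i=u_*+\gamma^t\big(iA_\pm(u_t-\sigma)+B_\pm u_t+B'_\pm\sigma+B''_\pm-u_*\big).$$
Write $g_t=\|\nabla u_t\|$, $\nu_t=\nabla u_t/g_t$ and $J_*(\theta)=J(\theta,u_*(\theta))$.

**Lemma 9 (Derivatives of the sample losses).** *The $t$-regular points form an open set of full measure in $\Omega$. On this set,*
$$1.4\le g_t/g_{t-1}\le1.6,\qquad\|\nabla^2u_t\|\le C\,1.6^t. \tag{1}$$
*There the branches $\ell^{(\pm1)}$ are smooth, have values, gradients and Hessians bounded by $C$, and satisfy*
$$\nabla\ell^{(i)}=\nabla J_*+\lambda\gamma^t(iA_\pm+B_\pm)\nabla u_t+O(t\gamma^t). \tag{2}$$
*The constants do not depend on $\theta$, $t$, $\sigma$ or $(s_j)$. At a regular point, $\nu_t\nu_t^\top$ converges to a rank-one orthogonal projection $\Pi(\theta)$.*

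*Proof.* Near a $t$-regular point, $u_t=\alpha(\theta)u_{t-1}+\beta(\theta)$, where $|\alpha|\in[1.45,1.55]$ and $\alpha,\beta$ have uniformly bounded $C^2$ norms. Moreover,
$$\|\nabla u_t-\alpha\nabla u_{t-1}\|\le M .$$
By induction $M\le0.05\,g_{t-1}$, which gives the first bound in (1). The display also gives $\|\nu_t\nu_t^\top-\nu_{t-1}\nu_{t-1}^\top\|\le C/g_{t-1}$, which is summable. The second bound in (1) follows from $\|\nabla^2u_t\|\le1.55\|\nabla^2u_{t-1}\|+Cg_{t-1}$. Since $\nabla u_t\neq0$, each level set of $u_t$ within the $t$-regular set is null. This gives full measure by induction.

The first two derivatives of $z_i$ are bounded by $C(1+t^2(0.61\cdot1.6)^t)\le C$, so those of $\ell^{(i)}$ are bounded as well. Finally, $z_i=u_*+O(\gamma^t)$ and
$$\nabla z_i=\nabla u_*+\gamma^t(iA_\pm+B_\pm)\nabla u_t+O(t\gamma^t).$$
The chain rule gives (2). ∎

**The distribution.** We choose the distribution at random and later fix one outcome. Let the $s_j$ be independent and uniform on $[-\frac1{20},\frac1{20}]$. For each *stage* $k\ge1$, independently of the $s_j$ and of the other stages, draw an integer $m_k\ge1$ with $\mathbb P(m_k=m)=2^{-m}$. Given $m_k$, draw independently and uniformly
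$$j_k\in\{0,\dots,m_k-1\},\qquad\iota_k\in\{+,-\},\qquad\omega_k\in[1,2],\qquad\varphi_k\in[0,1).$$
Put $t_k=20^k$ and $q_k(t)=1.1^{-t_k}\,2^{\,t_k-t}$, and define
$$I_k=\{t\in[t_k,3t_k]:t\equiv j_k \bmod m_k\},\qquad \Gamma_k=\Big\{-2+\frac{4(j+\varphi_k)}{m_k}:0\le j<m_k\Big\}.$$
For $t\in I_k$, let $\Psi_t$ be the average loss of the sequences $x(t,\sigma,\iota_k)$, $\sigma\in\Gamma_k$. Give it weight $p_t=\omega_kq_k(t)\le2\cdot1.1^{-t}$. With sums over $t\in\bigcup_kI_k$, set
$$L_0=\sum_tp_t\Psi_t,\qquad L=L_0\Big/\sum_tp_t .$$
Almost surely $0<\sum_tp_t<\infty$, so $L$ is a population loss.

Each sample loss is locally Lipschitz with gradient bounded by $C$ a.e., hence $C$-Lipschitz on $\Omega$. By dominated convergence, $\nabla L_0=\sum_tp_t\nabla\Psi_t$ wherever all sample losses are differentiable. At almost every point we can also define $H_0=\sum_tp_t\nabla^2\Psi_t$.

**Proposition 10 (A line of tangents).** *Fix $\theta\in\Omega$. Almost surely, $H_0(\theta)$ and $\Pi(\theta)$ are defined, and $H_0(\theta)+X\Pi(\theta)$ is a tangent of $\nabla L_0$ at $\theta$ for every $X\in\mathbb R$.*

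*Proof sketch.* At scale $1/g_t$, the corners at $\Gamma_k$ make $\nabla\Psi_t$ a staircase. It approximates a linear map $K_t\Pi$ with $|K_t|\asymp\gamma^tg_t^2$. This slope grows exponentially, although the pointwise Hessians stay bounded. During a stage, $q_k(t)|K_t|$ falls from very large to very small, so it passes $|X|$. At infinitely many stages the random choices match $X$ accurately, while coarser terms have no corner in the ball and finer terms are negligible. The full proof is in Appendix A.2. ∎

*Proof of Theorem 1.* Tangency can be tested with rational $\varepsilon$, $r$ and $X$, so the event in Proposition 10 is jointly measurable in $\theta$ and the random choices. By Fubini's theorem, we can fix an outcome for which it holds at a.e. $\theta\in\Omega$. Property 1 follows from the bounds on $p_t$ and on the lengths. Property 2 follows from Lemma 9.

Let $H=H_0/\sum_tp_t$, so that $\|H\|\le C$. At a.e. $\theta$, the matrix $I-\eta H-\eta X\Pi$ is a tangent of $G_\eta$ for every $X$. By the matrix determinant lemma, its determinant is
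$$\det(I-\eta H)-\eta X\,\pi_\theta(\eta),\qquad\pi_\theta(\eta)=\operatorname{tr}\big(\Pi\operatorname{adj}(I-\eta H)\big).$$
If $\pi_\theta(\eta)\ne0$, some $X$ makes this vanish. By Lemma 7, $G_\eta$ is totally singular whenever $\pi_\theta(\eta)\ne0$ for a.e. $\theta$.

The polynomial $\pi_\theta$ has degree less than $n$, and $\pi_\theta(0)=1$. By $(\ast)$, the condition holds for all but countably many $\eta$. It also holds for every $\eta<1/C$, because then $I-\eta H$ and its adjugate are positive definite.

Finally, there are countably many mini-batches, and each has Hessian of norm at most $C$ off a relatively closed null set. Lemma 3 gives the claim about their GD maps. ∎

## 5 Discussion

Theorems 1 and 2 show that, for bounded data, non-singularity passes from samples to populations at fixed depth but can fail under recurrence. We record two further consequences.

**Noisy data.** The distribution above is discrete, and its loss has corners. Neither feature is needed.

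**Corollary 11 (Inputs with densities).** *In the example above, shrink $\Omega$ slightly and replace each sequence by the uniform distribution on a small enough cube around it, of a size depending on the sequence. Then the input has a density given its length, and the population loss is $C^1$ on $\Omega$. Its GD map is totally singular on $\Omega$ for all but countably many $\eta$.*

The proof is in Appendix A.3.

**Application: finite data.** For finite data sets, one might hope to make Remark 4 quantitative, so that sets of small volume receive small probability. No such estimate can depend only on the architecture, the region, the step-size, and bounds on the inputs and on the first two derivatives of the sample losses.

**Corollary 12 (No uniform version for finite data).** *Take the example and a step-size from Theorem 1(3), and let $\alpha>0$. There is an open set $O$ with $|O|\le\alpha$ such that, almost surely for all large $N$, the GD map of $N$ independent samples is non-singular on $\Omega$ and sends at least a fraction $1-\alpha$ of $\Omega$ into $O$.*

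*Proof.* By total singularity and inner regularity, the population map sends at least a fraction $1-\alpha$ of $\Omega$ into a compact null set. Let $O$ be a small neighborhood of that set. The data distribution is discrete, so the empirical distributions converge to it in total variation almost surely. By property 2, the empirical GD maps converge to the population map uniformly off a null set. ∎

**Limitations and open questions.** Theorem 1 concerns one step from a ball, which may be small, and asserts nothing about the loss outside that ball. It shows that the hypothesis behind saddle avoidance can fail. It does not show that GD converges to a saddle.

We do not know whether the countable exception in Theorem 1 can be removed. We also do not know whether Theorem 2(b) holds under the spectral norm condition $\|W\|<1$, which does not imply $\rho(|W|)<1$.

## A Proofs of Main Results

### A.1 Proof of Proposition 5

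Work on a ball $B=B(\theta_0,r)$ with $r\le1$. Define
$$\|P\|_B=\max\big(\sup_B|P|,\ \sqrt r\operatorname{Lip}P\big),$$
$$[g]=\inf\big\{\max(\|P\|_B,\|Q\|_B):g=P-Q,\ P,Q\text{ convex}\big\}.$$
Then $[\cdot]$ is subadditive and absolutely homogeneous, and $\|g\|_B\le2[g]$.

**Lemma 13 (Quantitative DC calculus).**

1. $[\operatorname{ReLU}(g)]\le[g]$.
2. *If $w$ is a coordinate of $\theta$, then $[wg]\le(|w(\theta_0)|+6\sqrt r)[g]$.*
3. *Let $g=(g_1,\dots,g_k)$ with all $[g_i]\le K$. Suppose that on a convex set containing $g(B)$ we have $|\psi|\le K_0$, $\|\nabla\psi\|\le K_1$ and $\operatorname{Lip}\nabla\psi\le K_2$. Then $[\psi\circ g]\le C_{r,k}(K_0+K_1K+K_2K^2)$.*
4. *If $g$ is a random function with $[g]\le K$ for an integrable random variable $K$, then $[\mathbb Eg]\le\mathbb EK$.*

*Proof.* (1) Use $\operatorname{ReLU}(P-Q)=\max(P,Q)-Q$.

(2) Put $a=w-w(\theta_0)+r\in[0,2r]$, and let $P$ be convex with $\|P\|_B\le1$. As distributions,
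$$\nabla^2(aP)=a\nabla^2P+\nabla a\nabla P^\top+\nabla P\nabla a^\top\succeq-2r^{-1/2}I .$$
So $aP+r^{-1/2}\|\theta-\theta_0\|^2$ is convex. Its absolute value is at most $3r$ and its Lipschitz constant is at most $5$. Applying this to both convex parts gives $[ag]\le5\sqrt r\,[g]$. Now write $wg=ag+(w(\theta_0)-r)g$.

(3) Write $g_i=P_i-Q_i$, and let $\Delta F=F(\theta+h)+F(\theta-h)-2F(\theta)$. Expanding $\psi$ at $g(\theta)$ gives
$$\Delta(\psi\circ g)\ge-K_1\sum_i(\Delta P_i+\Delta Q_i)-K_2(\operatorname{Lip}g)^2\|h\|^2 .$$
Hence $R=K_1\sum_i(P_i+Q_i)+K_2(\operatorname{Lip}g)^2\|\theta-\theta_0\|^2$ and $R+\psi\circ g$ are both convex. This decomposition gives the bound.

(4) By the strong law of large numbers in $C(B)$, the function $\mathbb Eg$ is a uniform limit of finite averages $\bar g_N$ with $\limsup[\bar g_N]\le\mathbb EK$. Apply the Arzelà–Ascoli theorem to their convex parts. ∎

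*Fixed-depth networks.* Each activation is a function with locally Lipschitz derivative plus a finite combination of shifted ReLUs. By parts 1–3, fully connected and convolutional layers preserve the property that $[\cdot]$ is bounded uniformly over data points and token positions.

An output coordinate of an attention layer has the form
$$\frac{T^{-1}\sum_je^{a_j}z_j}{T^{-1}\sum_je^{a_j}},$$
where the scores $a_j$ and values $z_j$ have uniformly bounded $[\cdot]$ by part 3. So do the numerator and denominator, by part 3 and subadditivity. The denominator is bounded away from zero, so part 3 applies to the quotient. By induction over the layers, and by part 3 for $l$, the quantity $[\ell]$ is uniformly bounded. Part 4 gives $[L]<\infty$.

*Recurrent networks.* Let $\alpha_t$ be the vector with entries $[h_{t,i}]$, and let $W_0$ be the recurrent matrix at $\theta_0$. Parts 1 and 2 give, entrywise,
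$$\alpha_t\le\big(|W_0|+6\sqrt r\,\mathbf 1\mathbf 1^\top\big)\alpha_{t-1}+C\mathbf 1 .$$
If $\rho(|W_0|)<1$, the matrix in parentheses has spectral radius below one for small $r$. Then $\alpha_T$, and hence $[\ell]$, is uniformly bounded. The same is true for any $W_0$ if $T$ is bounded.

In general $\alpha_T\le C^T\mathbf 1$. If $l$ has bounded second derivative in the output, part 3 gives $[\ell]\le C_1^T$ for some $C_1$, which is integrable in case (c). In each case, part 4 gives $[L]<\infty$. ∎

### A.2 Proof of Proposition 10

Quantities without an argument are evaluated at the fixed point $\theta$. For a sign $\iota$, define
$$K_t=\tfrac12\lambda A_\iota\gamma^tg_t^2 .$$
This number has sign $\iota$, and (1) gives
$$1.15\le K_{t+1}/K_t\le1.57. \tag{3}$$
For $0<c<1$, call an integer $\tau$ *$c$-safe* if
$$|u_{j-1}-s_j|\ge c\,1.4^{-(\tau-j)}\qquad\text{for }1\le j\le\tau .$$

**Lemma 14 (One staircase).** *Let $\theta$ be regular and fix $c$. For a $c$-safe $\tau$, put $r=c/(2g_\tau)$ and $B=B(\theta,r)$. If $\tau$ is large, every $\theta'\in B$ is $\tau$-regular and*
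$$g_t(\theta')\le2g_t,\qquad|u_t(\theta')-u_t|\le c\,1.4^{-(\tau-t)}\qquad(0\le t\le\tau). \tag{4}$$
*If moreover $\tau\in I_k$, $m_k=m$, $\iota_k=\iota$ and $u_\tau\notin\Gamma_k$, then as $\tau\to\infty$, uniformly for a.e. $\theta'\in B$,*
$$\nabla\Psi_\tau(\theta')-\nabla\Psi_\tau(\theta)=K_\tau\Big(\Pi(\theta'-\theta)+O\Big(\frac r{cm}\Big)+o(r)\Big). \tag{5}$$

*Proof.* For large $\tau$ we have $B\subset\Omega$. Suppose all points of $B$ are $t$-regular, as they are for $t=0$. By (1),
$$\|\nabla u_t(\theta')-\nabla u_t\|\le C\,1.6^tr\le C(1.6/1.96)^\tau g_t. \tag{6}$$
For large $\tau$ this gives $g_t(\theta')\le2g_t$, and so
$$|u_t(\theta')-u_t|\le2g_tr\le c\,1.4^{-(\tau-t)} .$$
If $t<\tau$, the right side is smaller than $|u_t-s_{t+1}|$. Thus $B$ is $(t+1)$-regular, and (4) follows by induction.

Let $\Delta$ be the number of points of $\Gamma_k$ between $u_\tau$ and $u_\tau(\theta')$, with the sign of $u_\tau(\theta')-u_\tau$. The grid has spacing $4/m$, so (6) gives
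$$\frac\Delta m=\frac{u_\tau(\theta')-u_\tau}4+O\Big(\frac1m\Big)=\frac{g_\tau}4\Big(\nu_\tau^\top(\theta'-\theta)+O\Big(\frac r{cm}\Big)+o(r)\Big).$$
Exactly $|\Delta|$ samples change branch between $\theta$ and $\theta'$, all in the same direction. The gradient of each branch varies by $O(r)$ on $B$. By (2), at $\theta$ and uniformly in $\sigma$,
$$\nabla\ell^{(1)}-\nabla\ell^{(-1)}=2\lambda A_\iota\gamma^\tau g_\tau(\nu_\tau+o(1)).$$
Therefore the left side of (5) equals
$$\frac\Delta m\cdot2\lambda A_\iota\gamma^\tau g_\tau(\nu_\tau+o(1))+O(r).$$
Since $|K_\tau|\to\infty$ and $\nu_\tau\nu_\tau^\top\to\Pi$, this proves (5). ∎

*Proof of Proposition 10.* The tangents form a closed set, so it suffices to treat one rational $X\ne0$. Let $\iota$ be its sign.

**Step 1: distance from the corners.** The number $u_{j-1}$ is determined by $s_1,\dots,s_{j-1}$, and $s_j$ has density $10$. So $\theta$ is almost surely regular. Given $(s_j)$ and $m_k$, the random shift $\varphi_k$ yields
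$$\mathbb P\big(\operatorname{dist}(u_t,\Gamma_k)\le a\big)\le m_ka/2. \tag{7}$$
Since $\mathbb Em_k=2$, the Borel–Cantelli lemma shows that almost surely there is $c_1>0$ with
$$\operatorname{dist}(u_t,\Gamma_k)\ge c_1t^{-2}\qquad\text{for all $k$ and }t\in[t_k,3t_k]. \tag{8}$$
In particular, every $\Psi_t$ is smooth near $\theta$, and $H_0$ and $\Pi$ are defined there.

**Step 2: the matching time.** For $t\ge0$ let $Y_{k,t}=q_k(t)K_t/X>0$. This number is determined by $s_1,\dots,s_t$. By (3),
$$\tfrac12\le Y_{k,t+1}/Y_{k,t}\le0.8 .$$
Up to factors independent of $k$, the value $Y_{k,t_k}$ is at least $(1.15/1.1)^{t_k}\to\infty$, and $Y_{k,3t_k}$ is at most $(1.57^3/4.4)^{t_k}\to0$. Let $\tau_k$ be the first $t$ with $Y_{k,t}\le1$. For large $k$,
$$t_k<\tau_k\le3t_k,\qquad\tfrac12<Y_{k,\tau_k}\le1 .$$

**Step 3: the matching time is infinitely often safe.** Put $\beta=\log_21.4$. For $1\le j\le\tau_k$ we have $1<Y_{k,j-1}\le2^{\tau_k-j+1}$. Hence, if $\tau_k$ is not $c$-safe, some $j$ satisfies
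$$Y_{k,j-1}>1\qquad\text{and}\qquad|u_{j-1}-s_j|<1.4\,c\,Y_{k,j-1}^{-\beta}.$$
Conditioning on $s_1,\dots,s_{j-1}$ and summing over $j$, we get
$$\mathbb P(\tau_k\text{ is not $c$-safe})\le28c\ \mathbb E\sum_{j}\mathbf 1_{\{Y_{k,j-1}>1\}}Y_{k,j-1}^{-\beta}\le\frac{28c}{1-0.8^\beta}.$$
By Fatou's lemma, $\tau_k$ is $c$-safe for infinitely many $k$ with probability at least $1-O(c)$. So almost surely this happens for some $c\in(0,1)$. This event involves only $(s_j)$. We condition on that sequence and fix such a $c$.

**Step 4: successful stages.** Fix $m$ so large that $\frac m2\sum_{i\ge1}1.4^{-im}\le\frac12$. Call stage $k$ *successful* if

- $m_k=m$, $\iota_k=\iota$ and $\tau_k\in I_k$;
- $|\omega_kY_{k,\tau_k}-1|\le1/m$;
- $\operatorname{dist}(u_t,\Gamma_k)>1.4^{-(\tau_k-t)}$ for all $t=\tau_k-im\ge0$ with $i\ge1$.

By Step 2 and (7), for large $k$ the conditional probability of success is at least $2^{-m}/(4m^2)$. The stages are conditionally independent. Thus almost surely, for every such $m$, infinitely many stages are successful and have $c$-safe $\tau_k$.

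**Step 5: the estimate.** Let $k\to\infty$ along these stages. Put $\tau=\tau_k$, $r=c/(2g_\tau)$ and $B=B(\theta,r)$. For a.e. $\theta'\in B$, we split
$$\nabla L_0(\theta')-\nabla L_0(\theta)=\sum_tp_t\big(\nabla\Psi_t(\theta')-\nabla\Psi_t(\theta)\big)$$
into four parts.

*Terms with $t<\tau$.* By (4), $u_t$ moves by less than $1.4^{-(\tau-t)}$ on $B$. For $t\in I_k$, success implies that $u_t$ does not meet $\Gamma_k$. In earlier stages $t\le0.15\,t_k$, so the movement is at most $1.4^{-0.85t_k}$. For large $k$, (8) then shows that $u_t$ does not meet its grid.

All these $\Psi_t$ are therefore smooth on $B$, with Hessian at most $C$. Each Hessian is continuous at $\theta$, and $\sum_tp_t<\infty$. By dominated convergence, these terms contribute $H_0(\theta'-\theta)+o(r)$.

*The term $t=\tau$.* Success gives $p_\tau K_\tau=X(1+O(1/m))$. By (5), this term contributes
$$X\Pi(\theta'-\theta)+O\big(|X|r/(cm)\big)+o(r).$$

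*Terms with $t\in I_k$ and $t>\tau$.* By (2), $\nabla\Psi_t=\nabla J_*+O(\gamma^tg_t)$ at $\theta$ and a.e. on $B$. The function $\nabla J_*$ varies by $O(r)$ on $B$, and $\sum_{t>\tau}p_t\to0$, so it contributes $o(r)$.

Since $tr\le3\tau r\to0$, we have $\gamma(\theta')^t\le2\gamma^t$. By (1) and (4), $g_t(\theta')\le2\cdot1.6^{t-\tau}g_\tau$. Using $p_t=2^{-(t-\tau)}p_\tau$ and $1.6\gamma<1$, we obtain
$$p_t\,\gamma(\theta')^t\,g_t(\theta')\le4\cdot2^{-(t-\tau)}p_\tau\gamma^\tau g_\tau\le C\,2^{-(t-\tau)}|X|\,r/c .$$
The same bound holds at $\theta$. As $t-\tau\ge m$, these terms contribute $O(2^{-m}|X|r/c)+o(r)$.

*Later stages.* Here $t\ge20t_k$, so the contribution is $O(1.1^{-20t_k})$. This is $o(r)$, because $r\ge(c/C)\,1.6^{-3t_k}$ and $1.1^{20}>1.6^3$.

Adding the four parts, for a.e. $\theta'\in B$,
$$\big\|\nabla L_0(\theta')-\nabla L_0(\theta)-(H_0+X\Pi)(\theta'-\theta)\big\|\le\Big(\frac{C|X|}{cm}+o(1)\Big)r .$$
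The constant $c$ was fixed before $m$, and $m$ can be arbitrarily large. Hence $H_0+X\Pi$ is a tangent. ∎

### A.3 Proof of Corollary 11

Replace $\Omega$ by a smaller concentric ball. Enumerate the sequences as $x^1,x^2,\dots$, with probabilities $\mu_i$ and losses $\ell_i$. Let $\tilde\ell_i$ be the average loss over a cube around $x^i$, and put $\tilde L=\sum_i\mu_i\tilde\ell_i$.

By Lemma 9, there is a compact $E_i\subset\Omega$ with $|\Omega\setminus E_i|\le2^{-i}$ on which no pre-activation for $x^i$ vanishes. Choose the $i$-th cube so small that the following two properties hold.

First, $\nabla\tilde\ell_i-\nabla\ell_i$ is $1$-Lipschitz on $E_i$. This is possible because the loss is jointly smooth in $(\theta,x)$ near $E_i\times\{x^i\}$. Thus $\tilde\ell_i\to\ell_i$ in $C^2$ on a neighborhood of $E_i$ as the cube shrinks.

Second, for $\theta\in\Omega$ and $x$ in the cube, the gradient computed with the activation pattern at $(\theta,x)$ has norm at most $C+1$. Indeed, a pattern occurring arbitrarily near $(\theta,x^i)$ differs from the pattern there only at vanishing pre-activations. The gradient estimates in the proof of Lemma 9 hold with either branch at each such corner. The claim follows by compactness of $\overline\Omega$.

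For fixed $\theta$, almost every $x$ in a small enough cube has no vanishing pre-activation. This is because $U_3\neq0$ and the pre-activations of the other neurons stay away from zero. By dominated convergence, $\tilde L$ is $C^1$.

On $\bigcap_{i\ge j}E_i$, the map $\sum_{i\ge j}\mu_i(\nabla\tilde\ell_i-\nabla\ell_i)$ is Lipschitz. By Lipschitz extension, Rademacher's theorem and the density theorem, it is approximately differentiable a.e. on that set. The finitely many remaining terms are gradients of locally DC functions by Proposition 5, so they are differentiable a.e. Letting $j\to\infty$, we find that $\nabla\tilde L-\nabla L$ has an approximate derivative $R(\theta)$ a.e. in $\Omega$.

It follows that, at a.e. $\theta$, the matrix $H+R+X\Pi$ is a tangent of $\nabla\tilde L$ for every $X$. The determinant argument in the proof of Theorem 1, with $H+R$ in place of $H$, gives total singularity for all but countably many $\eta$. ∎
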